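\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,dsfont,bm,enumerate}

\title{Hybrid Copula Estimators and the Cost of Incomplete Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\newtheorem{corollary}[condition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\inv}{^\leftarrow}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
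\maketitle

\begin{abstract}
When entries of a data matrix are missing, the hybrid copula estimator takes the joint distribution from the complete rows and each margin from all available entries. In dimension two, it is always better to discard the incomplete rows. For every copula and every sample with at least $500$ complete rows, using any positive number of further entries, or even the true margins, strictly increases the mean integrated squared error. The asymptotic increase is given by an identity involving the dependence coefficients of Hoeffding and of Blum, Kiefer and Rosenblatt. The comparison can be reversed in every higher dimension, and also in dimension two if a margin is modelled parametrically.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a data matrix whose rows are drawn independently from a distribution function $H$ on $\mathbb{R}^p$. The margins $F_1,\ldots,F_p$ are continuous, and the object of interest is the copula, $C$. Some entries are missing: there are $n$ complete rows, while column $j$ has $N_j\ge n$ entries. Write $\hat H_n$ for the empirical distribution function of the complete rows and $\hat F_{n,j}$ for that of column $j$. The \emph{hybrid copula estimator} of \citet[Example~3.5]{S15} is
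\begin{equation}
\label{eq:hybrid}
 \hat C_n(\vc u)=\hat H_n\bigl(\hat F_{n,1}\inv(u_1),\ldots,\hat F_{n,p}\inv(u_p)\bigr),\qquad \vc u\in[0,1]^p,
\end{equation}
where $G\inv(u)=\inf\{x:G(x)\ge u\}$. We allow $N_j=\infty$, meaning that $\hat F_{n,j}=F_j$. Segers proved a functional central limit theorem for $\hat C_n$, and the estimator has since been applied to multivariate extremes with missing data \citep{BDLT22}.

If the incomplete rows are deleted first, then \eqref{eq:hybrid} reduces to the empirical copula of the $n$ complete rows. \emph{Is it ever worthwhile to keep them?} We answer this question for the mean integrated squared error,
\[
 \MISE_n=\E\int_{[0,1]^p}\{\hat C_n(\vc u)-C(\vc u)\}^2\,d\vc u .
\]

The closest earlier work concerns the extreme case in which all margins are known. \citet{GS10} showed that, for smooth bivariate copulas that are left-tail decreasing, the empirical copula has a smaller asymptotic covariance function than the estimator built on the true margins. Forerunners are \citet{CFS07} and \citet{GS09}, and a multivariate extension is due to \citet{GMN19}. Such pointwise comparisons need an assumption on the type of dependence: the variance inequality extends to some negatively dependent copulas but fails for others \citep[Proposition~2 and Example~2]{GS10}. To our knowledge, no comparison is available that covers all copulas, or finite samples, or the finite values of $N_j$ for which \eqref{eq:hybrid} was designed.

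After integration, it is the dimension that decides whether a general comparison holds.
\begin{itemize}
\item If $p=2$, the incomplete rows always do harm, whatever the copula and however few or many of them there are. This holds at every sample size $n\ge500$, so that the hybrid estimator is inadmissible. No smoothness is required.
\item If $p\ge3$, there is a polynomial copula at which the incomplete rows help asymptotically, for every pattern in which they are not negligible. The gain can be a factor of order $p$.
\item Parametric margins, whose merit was left undecided in \citet[Example~3.4]{S15}, behave differently. Already for $p=2$, a margin known up to three parameters can give a smaller asymptotic error than both an unknown margin and a known one.
\end{itemize}

Section~\ref{sec:main} contains the theorems and Section~\ref{sec:examples} the examples, including the parametric one. The arguments are collected in Section~\ref{sec:proofs}.

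We write $\bar x=1-x$ and $x_+=\max(x,0)$; the symbols $\wedge$ and $\vee$ stand for minimum and maximum. Integrals without a stated domain are Lebesgue integrals over the unit cube. A copula is Lipschitz and therefore differentiable almost everywhere. Its partial derivatives are denoted by $\dot C_j$ and take values in $[0,1]$.

\section{Main results}
\label{sec:main}

The only standing assumption concerns the sampling scheme.

\begin{condition}
\label{cond:sample}
The vectors $\vc X_1,\vc X_2,\ldots$ are independent and identically distributed, with continuous margins and copula $C$. The entry $X_{i,j}$ is observed if and only if $i\in S_j$. The sets $S_1,\ldots,S_p$ are not random, $|S_j|=N_j$, and $|S_1\cap\cdots\cap S_p|=n$.
\end{condition}

Data missing completely at random are covered by conditioning on the pattern. If $p=2$, the risk depends on the pattern only through $n$ and $(N,M)=(N_1,N_2)$, and we denote it by $\MISE_n(N,M)$. The risk of the empirical copula of the complete rows is $\MISE_n(n,n)$.

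\begin{theorem}[Inadmissibility]
\label{thm:finite}
Let $p=2$ and assume Condition~\ref{cond:sample}. For every copula $C$, every $n\ge500$ and all $N,M\in\{n,n+1,\ldots,\infty\}$,
\begin{equation}
\label{eq:finite}
 \MISE_n(N,M)-\MISE_n(n,n)\ge c_n\Bigl(\frac2n-\frac1N-\frac1M\Bigr),
\end{equation}
where
\[
 c_n=\frac1{81}-\frac1{\sqrt{60n}}-\frac3n>0 .
\]
Moreover, $\MISE_n(N,n)$ is strictly increasing in $N$.
\end{theorem}

To describe the size of the loss, consider a sequence of patterns such that, as $n\to\infty$,
\begin{equation}
\label{eq:ratios}
 \frac n{N_j}\to a_j,\qquad \frac{n\,|S_j\cap S_k|}{N_jN_k}\to a_{jk}\quad(j\ne k),
\end{equation}
a ratio being zero if its denominator is infinite. For every copula, $n\MISE_n$ then has a limit, $\Lambda$ (Lemma~\ref{lem:limit}). If $p=2$, then $a_{12}=a_1a_2$, and we write $\Lambda(a,b)$ with $(a,b)=(a_1,a_2)$.

Let $(U,V)$ have distribution function $C$ and put $\Delta(u,v)=C(u,v)-uv$. The dependence coefficients of \citet{H48} and \citet{BKR61} are
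\[
 D=\int\Delta^2\,dC,\qquad R=\int\Delta^2 .
\]
Further, put $\rho_1=\int u\bar u\,\dot C_1(1-\dot C_1)$ and $\rho_2=\int v\bar v\,\dot C_2(1-\dot C_2)$, and
\begin{gather*}
 \Gamma_1=\tfrac19-\E[U\bar U\bar V]+2R,\qquad
 \Gamma_2=\tfrac19-\E[\bar UV\bar V]+2R,\\
 \Gamma_{12}=\tfrac12\E[\bar U^2\bar V^2]+3R .
\end{gather*}

\begin{theorem}[Cost of hybridisation]
\label{thm:identity}
For every bivariate copula and all $a,b\in[0,1]$,
\begin{equation}
\label{eq:identity}
 \Lambda(a,b)-\Lambda(1,1)
 =\bar ab\,\Gamma_1+a\bar b\,\Gamma_2+\bar a\bar b\,\Gamma_{12}
 +(1-ab)D+\bar a\rho_1+\bar b\rho_2 .
\end{equation}
All six terms are nonnegative, and their sum is at least $(\bar a+\bar b)/81$.
\end{theorem}

\begin{corollary}[Known margins]
\label{cor:known}
For every bivariate copula, $\Lambda(1,1)\le\frac34\Lambda(0,0)$. The factor $3/4$ cannot be replaced by a number below $3/5$.
\end{corollary}

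\begin{remark}[Sign covariance]
The quantity $12(D+2R)$ is the sign covariance $\tau^*$ of \citet{BD14}; see \citet{DHS20} and \citet{BD26}. If only the first column has additional entries, \eqref{eq:identity} thus reads
\[
 \Lambda(a,1)-\Lambda(1,1)=\bar a\,\bigl\{\tfrac19-\E[U\bar U\bar V]+\tfrac1{12}\tau^*+\rho_1\bigr\}.
\]
The expectation is largest when $V=|2U-1|$, in which case it equals $5/48$. The sign of the difference therefore comes down to the inequality $5/48<1/9$.
\end{remark}

\begin{remark}[Scope]
The threshold $500$ is not claimed to be optimal, but some threshold is needed. For $n=1$ and $C(u,v)=uv$, we have $\MISE_1(1,1)=11/18$ and $\MISE_1(\infty,\infty)=5/36$. Note also that Theorem~\ref{thm:finite} concerns the way in which \eqref{eq:hybrid} uses the incomplete rows. It does not say that they carry no information; for efficient uses of marginal information, see \citet{BRW91} and \citet{B24}.
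\end{remark}

In general dimension, let $\Lambda_{\mathrm{cc}}$ be the value of $\Lambda$ for the empirical copula of the complete rows. The constant
\[
 \kappa_p=\frac1{3\cdot2^p}-\frac1{3^p}
\]
is negative for $p=2$ and positive for $p\ge3$.

\begin{theorem}[Higher dimensions]
\label{thm:higher}
Let $p\ge3$ and $0<\kappa<\kappa_p$. There exists a $p$-variate polynomial copula such that, for every sequence of patterns satisfying \eqref{eq:ratios},
\[
 \Lambda\le\Lambda_{\mathrm{cc}}-\kappa\sum_{j=1}^p(1-a_j),
\]
and such that $\Lambda_{\mathrm{cc}}/\Lambda\ge1+p\,2^p\kappa$ if all margins are known.
\end{theorem}

Since $2^p\kappa_p\to1/3$, the last ratio can be about $p/3$ for large $p$.

\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Data missing completely at random]
In \citet[Example~3.5]{S15}, the first entry of a row is observed with probability $p_X$, the second with probability $p_Y$, and both with probability $p_{XY}$. Then \eqref{eq:ratios} holds almost surely, with $a=p_{XY}/p_X$ and $b=p_{XY}/p_Y$. At the independence copula, $\Lambda(a,b)=(5-2a-2b)/36$. If each entry is lost independently with probability $1/2$, then keeping the incomplete rows triples the risk. At both Fr\'echet--Hoeffding bounds, $\Lambda(a,b)=0$ for $a=b=1$, whereas $\Lambda(a,1)=\bar a/12$.
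\end{example}

\begin{example}[Tent copula]
\label{ex:tent}
Let $V=|2U-1|$ and write $s=|2u-1|$. Then $|\Delta(u,v)|=(s\wedge v-sv)/2$ and $\dot C_1(u,v)=\1(s<v)$ almost everywhere. Hence $R=1/360$, $D=1/120$, $\rho_1=0$ and $\Gamma_1=1/80$, so that
\begin{equation}
\label{eq:tent}
 \Lambda(0,1)-\Lambda(1,1)=\tfrac1{80}+\tfrac1{120}=\tfrac1{48}.
\end{equation}
The best constant in the last statement of Theorem~\ref{thm:identity} therefore lies between $1/81$ and $1/48$.
\end{example}

\begin{example}[A parametric margin]
\label{ex:parametric}
Let $\psi_k(x)=\sqrt{2k+1}\,P_k(2x-1)$, with $P_k$ the Legendre polynomial of degree $k$. Model the first margin by the exponential family on $[0,1]$ with densities proportional to
\[
 \exp\{\theta_2\psi_2(x)+\theta_3\psi_3(x)+\theta_4\psi_4(x)\},
\]
the true parameter being zero. Given a complete bivariate sample, estimate this margin by maximum likelihood from the first column. Keep the empirical distribution functions for $F_2$ and $H$. Let $\Lambda_{\mathrm{par}}$ be the integrated variance of the limit of the resulting hybrid copula process \citep[Theorem~2.3 and Example~3.4]{S15}. There exists a polynomial copula for which
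\begin{equation}
\label{eq:par}
 \Lambda_{\mathrm{par}}<\Lambda(1,1)<\Lambda(0,1).
\end{equation}
Thus the comparison in Theorem~\ref{thm:identity} does not extend to parametric margins. The proof of \eqref{eq:par} concludes Section~\ref{sec:proofs}.
\end{example}

\section{Proofs}
\label{sec:proofs}

Replacing $X_{i,j}$ by $F_j(X_{i,j})$ almost surely preserves the ranks within each column, and it does not change the risk. We may thus take all margins to be uniform on $[0,1]$.

The first lemma is the usual linearisation, carried out at almost every point. Related results in $L^p$ spaces under weak smoothness conditions are given in \citet{BSV14}. With $C_{jk}$ denoting the bivariate margins of $C$, put
\[
 \lambda_j=\int u_j\bar u_j\,\dot C_j^2-\int C^2,\qquad
 \lambda_{jk}=\int\dot C_j\dot C_k\,\{C_{jk}(u_j,u_k)-u_ju_k\}.
\]

\begin{lemma}
\label{lem:limit}
Under Condition~\ref{cond:sample} and \eqref{eq:ratios}, for every copula $C$,
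\begin{equation}
\label{eq:Lambda}
 n\MISE_n\to\Lambda=\int C(1-C)+\sum_ja_j\lambda_j+\sum_{j\ne k}a_{jk}\lambda_{jk},
\end{equation}
the last sum running over ordered pairs.
\end{lemma}

\begin{proof}
For $\vc u\in(0,1)^p$, the Lipschitz property of $C$ gives
\[
 |\hat C_n(\vc u)-C(\vc u)|\le\sup|\hat H_n-C|+\sum_j\sup_{0\le t\le1}|\hat F_{n,j}(t)-t| .
\]
For an empirical distribution function based on $m$ observations, $\sqrt m$ times the uniform error has sub-Gaussian tails, uniformly in $m$ \citep{K61}. As $N_j\ge n$, the fourth moment of $\sqrt n\{\hat C_n(\vc u)-C(\vc u)\}$ is bounded in $n$ and $\vc u$.

Let $C$ be differentiable at $\vc u$. By asymptotic equicontinuity of $\sqrt n(\hat H_n-C)$ and the expansion $\hat F_{n,j}\inv(u_j)-u_j=u_j-\hat F_{n,j}(u_j)+o_p(n^{-1/2})$, the variable $\sqrt n\{\hat C_n(\vc u)-C(\vc u)\}$ equals
\[
 \sqrt n\{\hat H_n(\vc u)-C(\vc u)\}-\sum_j\dot C_j(\vc u)\sqrt n\{\hat F_{n,j}(u_j)-u_j\}+o_p(1).
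\]
The remainder has bounded fourth moments, so it tends to zero in $L^2$. The linear part is centred and its variance converges to
\[
 C(1-C)+\sum_ja_j\bigl(u_j\bar u_j\dot C_j^2-2\bar u_jC\dot C_j\bigr)
 +\sum_{j\ne k}a_{jk}\dot C_j\dot C_k(C_{jk}-u_ju_k).
\]
Apply dominated convergence, and integrate by parts to get $\int2\bar u_jC\dot C_j=\int C^2$.
\end{proof}

Until the proof of Theorem~\ref{thm:finite} is complete, $p=2$. Let $(U_i,V_i)$, $i\ge1$, be independent with distribution function $C$. Write
\[
 (U,V)=(U_1,V_1),\qquad (U_*,V_*)=(U_1\vee U_2,V_1\vee V_2),\qquad \Delta_*=\Delta(U_*,V_*).
\]
Inside an expectation, $C$ and $\Delta$ without arguments are evaluated at $(U,V)$. Put $Q=\int C^2$ and
\[
 g_0=Q-\E[U^2V^2],\qquad g_1=Q-\E[U\bar U\bar V],\qquad g_2=Q-\E[\bar UV\bar V].
\]
Since $(U_*,V_*)$ has distribution function $C^2$, we have
\begin{equation}
\label{eq:star}
 \E[\bar U_*]=\E[\bar V_*]=\tfrac13,\qquad \E[\bar U_*^2]=\E[\bar V_*^2]=\tfrac16,\qquad \E[\bar U_*\bar V_*]=Q\le\tfrac16 .
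\end{equation}

\begin{lemma}
\label{lem:algebra}
For every bivariate copula,
\begin{gather}
\label{eq:Deltastar}
 \E[\Delta_*]=\E[C^2]-Q,\\
\label{eq:lambdas}
 \lambda_1=-g_1-\rho_1,\qquad\lambda_2=-g_2-\rho_2,\qquad2\lambda_{12}=-g_0-D,\\
\label{eq:convex}
 \bar ag_1+\bar bg_2+(1-ab)g_0=\bar ab\,\Gamma_1+a\bar b\,\Gamma_2+\bar a\bar b\,\Gamma_{12}.
\end{gather}
\end{lemma}

\begin{proof}
By inclusion--exclusion,
\[
 \E[C(U_*,V_*)]=\Prob[U_3<U_*,V_3<V_*]=\tfrac13+\Prob[U_3>U_*,V_3>V_*]=\tfrac13+\E[C^2].
\]
By \eqref{eq:star}, $\E[U_*V_*]=\frac13+Q$. Subtraction gives \eqref{eq:Deltastar}.

As $\dot C_1(u,v)=\Prob[V\le v\mid U=u]$ almost everywhere, $\int u\bar u\,\dot C_1=\E[U\bar U\bar V]$. This yields the formula for $\lambda_1$, and by symmetry the one for $\lambda_2$.

Next, split $\E[\Delta_*]$ according to whether the two maxima come from the same row. The event that they do contributes $2\E[\Delta C]$. Its complement contributes
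\[
 2\E[\Delta(U_1,V_2)\,\1(V_1<V_2,\,U_2<U_1)]=2\int\Delta\,\dot C_1\dot C_2=2\lambda_{12},
\]
as is seen by conditioning on the independent uniform variables $U_1$ and $V_2$. Hence
\[
 2\lambda_{12}=\E[C^2-2\Delta C]-Q=\E[U^2V^2-\Delta^2]-Q=-g_0-D .
\]

Finally, $Q=\frac19+2\int uv\Delta+R$. Hoeffding's formula $\cov[f(U),g(V)]=\int f'(u)g'(v)\Delta$ gives
\begin{equation}
\label{eq:hoeffding}
\begin{gathered}
 \E[U^2V^2]=\tfrac19+4\int uv\Delta,\qquad \E[\bar U^2\bar V^2]=\tfrac19+4\int\bar u\bar v\Delta,\\
 \E[U\bar U\bar V]=\tfrac1{12}+\int(2u-1)\Delta,\qquad \E[\bar UV\bar V]=\tfrac1{12}+\int(2v-1)\Delta .
\end{gathered}
\end{equation}
It follows that $\Gamma_1=g_0+g_1$, $\Gamma_2=g_0+g_2$ and $\Gamma_{12}=g_0+g_1+g_2$. Comparing the coefficients of $g_0,g_1,g_2$ proves \eqref{eq:convex}.
\end{proof}

\begin{lemma}
\label{lem:gap}
For every bivariate copula, $\Gamma_1\ge1/81$, $\Gamma_2\ge1/81$ and $\Gamma_{12}\ge2/81$. Consequently, both sides of \eqref{eq:convex} are at least $(\bar a+\bar b)/81$.
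\end{lemma}

\begin{proof}
For $s,v\in[0,1]$, consider the odd part of $\Delta$ about $u=1/2$,
\[
 \delta(s,v)=\tfrac12\bigl\{\Delta(\tfrac{1+s}2,v)-\Delta(\tfrac{1-s}2,v)\bigr\}
 =\tfrac12\bigl\{\Prob[|2U-1|\le s,V\le v]-sv\bigr\}.
\]
Then $\delta\le\delta_0$, where $\delta_0(s,v)=(s\wedge v-sv)/2$. Moreover, $\int(2u-1)\Delta=\int s\delta$ and $R\ge\int\delta^2$. By \eqref{eq:hoeffding},
\[
 \Gamma_1\ge\tfrac1{36}+\int(2\delta^2-s\delta).
\]
Now $2\delta^2-s\delta=2(\delta-s/4)^2-s^2/8$, and $\delta\le\delta_0$ implies
\[
 (\delta-s/4)^2\ge(\delta_0-s/4)^2-(\delta_0-s/4)_+^2 .
\]
Since $\int\delta_0^2=1/360$ and $\int s\delta_0=1/48$, we obtain $\Gamma_1\ge\frac1{80}-2\int(\delta_0-s/4)_+^2$. The function $s\mapsto(\delta_0(s,v)-s/4)_+$ vanishes if $v\ge1/2$. Otherwise its graph is a triangle with height $v(1-2v)/4$ and base $2v/(1+2v)\le2v$. Therefore
\[
 \Gamma_1\ge\frac1{80}-2\int_0^{1/2}\frac{2v}3\cdot\frac{v^2(1-2v)^2}{16}\,dv=\frac1{80}-\frac1{11520}>\frac1{81}.
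\]
The same bound holds for $\Gamma_2$.

Put $\mu=\int\bar u\bar v\Delta$. From $C(u,v)\ge(u+v-1)_+$ we get
\begin{equation}
\label{eq:mu}
 \mu\ge\tfrac1{120}-\tfrac1{36}=-\tfrac7{360}.
\end{equation}
By the Cauchy--Schwarz inequality, $R\ge9\mu^2$, so that $\Gamma_{12}\ge\frac1{18}+2\mu+27\mu^2$. This bound is increasing for $\mu\ge-1/27$. Its value at $-7/360$ is $43/1600>2/81$.

The last statement follows from $\bar ab+a\bar b+2\bar a\bar b=\bar a+\bar b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By \eqref{eq:Lambda} and \eqref{eq:lambdas},
\[
 \Lambda(a,b)-\Lambda(1,1)=\bar a(g_1+\rho_1)+\bar b(g_2+\rho_2)+(1-ab)(g_0+D).
\]
Apply \eqref{eq:convex} and Lemma~\ref{lem:gap}.
\end{proof}

Theorem~\ref{thm:finite} cannot be deduced from Lemma~\ref{lem:limit}. That lemma gives no uniformity in $C$, and the lower bound required for a single additional entry is only of order $n^{-2}$. Instead, we bound the effect of one entry directly. The main device is to interchange an incomplete row with a complete one, as in the method of exchangeable pairs \citep{St86}.

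\begin{lemma}
\label{lem:step}
Let $n\ge500$, $n<N<\infty$ and $n\le M<\infty$. Put $b=n/M$, $h=1/(N-1)-1/N$ and $\eps_n=(60n)^{-1/2}+3/n$. For every bivariate copula,
\[
 \MISE_n(N,M)-\MISE_n(N-1,M)\ge h\,(g_1+bg_0-\eps_n).
\]
\end{lemma}

\begin{proof}
Label the rows so that $S_1=\{1,\ldots,N\}$ and $S_1\cap S_2=\{1,\ldots,n\}$. Deleting $U_N$ produces the pattern $(N-1,M)$. The pairs $(U_k,V_k)$ are defined for all $k$, whether observed or not. For $u,v\in(0,1]$,
\begin{equation}
\label{eq:ranks}
 \hat C_n(u,v)=\frac1n\sum_{i=1}^n\1(x_i<u,\,y_i<v),
\end{equation}
where $x_i=N^{-1}\sum_{k\in S_1}\1(U_k<U_i)$ and $y_i=M^{-1}\sum_{k\in S_2}\1(V_k<V_i)$. Write $(x,y)=(x_1,y_1)$, $I_k=\1(U_k<U)$ and $J_k=\1(V_k<V)$, and note that $I_1=J_1=0$. Define
\[
 L(u,v)=\int_v^1C(u,t)\,dt,\qquad K(u,v)=\int_u^1L(s,v)\,ds .
\]
Then
\begin{equation}
\label{eq:expand}
 \MISE_n(N,M)=\E\int\hat C_n^2-2\E[K(x,y)]+Q .
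\end{equation}

\emph{The quadratic term.} By \eqref{eq:ranks},
\[
 \E\int\hat C_n^2=\frac1n\E[\bar x\bar y]+\frac{n-1}n\E[(1-x_1\vee x_2)(1-y_1\vee y_2)].
\]
Condition on row $1$ in the first expectation and on rows $1$ and $2$ in the second. Only the remaining complete rows contribute to the conditional covariances. The two expectations are thus
\begin{gather*}
 \E\Bigl[\Bigl(\bar U+\frac UN\Bigr)\Bigl(\bar V+\frac VM\Bigr)+\frac{n-1}{NM}\Delta\Bigr],\\
 \E\Bigl[\Bigl(\bar U_*+\frac{2U_*-1}N\Bigr)\Bigl(\bar V_*+\frac{2V_*-1}M\Bigr)+\frac{n-2}{NM}\Delta_*\Bigr].
\end{gather*}
Hence $\E\int\hat C_n^2$ is an affine function of $1/N$. By \eqref{eq:star}, its slope is
\begin{multline*}
 \sigma=\frac1n\E[U\bar V]+\frac{n-1}n\Bigl(\frac13-2Q\Bigr)\\
 +\frac1{nM}\Bigl\{\E[UV]+(n-1)\Bigl(\E[\Delta]+4Q-\frac13\Bigr)+(n-1)(n-2)\E[\Delta_*]\Bigr\}.
\end{multline*}
Since $|\Delta(u,v)|\le u\bar u$, both $|\E[\Delta]|$ and $|\E[\Delta_*]|$ are at most $1/6$. Also $Q\le1/6$, while $\E[UV]$ and $\E[U\bar V]$ are at most $1/3$. The expression in braces is therefore at most $n^2\E[\Delta_*]+n$, and
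\begin{equation}
\label{eq:sigma}
 \sigma\le\frac13-2Q+b\E[\Delta_*]+\frac4{3n}.
\end{equation}

\emph{The linear term.} Deleting $U_N$ changes $x$ into $x^-=(N-1)^{-1}\sum_{k<N}I_k$, and
\[
 x^--x=\frac{x^--I_N}N=h\sum_{k<N}(I_k-I_N).
\]
The function $L(\,\cdot\,,y)$ is nondecreasing and Lipschitz with constant $\bar y$, so that
\[
 K(x^-,y)-K(x,y)\ge-L(x,y)(x^--x)-\tfrac12(x^--x)^2\,\bar y .
\]
If $n<k<N$, interchanging rows $k$ and $N$ leaves $(x,y)$ unchanged, whence $\E[L(x,y)(I_k-I_N)]=0$. From \eqref{eq:expand} we obtain
\begin{equation}
\label{eq:three}
 \MISE_n(N,M)-\MISE_n(N-1,M)\ge h\,(-\sigma+T_1+T_2-T_3),
\end{equation}
where
\begin{gather*}
 T_1=2\E[L(x,y)I_N],\qquad T_2=2(n-1)\E[L(x,y)(I_N-I_2)],\\
 T_3=\frac{N-1}N\E[(x^--I_N)^2\,\bar y].
\end{gather*}
To bound these terms, we use the following formula. Suppose that, given $U$, the variable $B$ is binomial with parameters $m-k$ and $U$, and that $\eta$ is independent of $(U,B)$. Then
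\begin{equation}
\label{eq:binomial}
 \E\Bigl[\Bigl(\frac{\eta+B}m-U\Bigr)^2\Bigr]=\frac{(m-k)/6+\E[(\eta-kU)^2]}{m^2}.
\end{equation}

\emph{The term $T_1$.} Put $x^+=(1+\sum_{k<N}I_k)/N$. Given $(U,V)$, the indicator $I_N$ is independent of $(x^+,y)$, so that $T_1=2\E[UL(x^+,y)]$. Changing one argument at a time,
\[
 L(x^+,y)-L(U,V)\ge-\bar y\,(U-x^+)_+-C(U,V)(y-V)-\tfrac12(y-V)^2 .
\]
The middle term has nonnegative conditional mean, because $\E[y-V\mid U,V]=-V/M$. For the first term, use
\[
 2\bar y\,(U-x^+)_+\le\bar V|U-x^+|+\bar V(U-x^+)+(x^+-U)^2+(y-V)^2
\]
and $\E[U-x^+\mid U,V]=(2U-1)/N$. As $\E[(2U-1)_+]=1/4$, we get
\[
 T_1\ge2\E[UL(U,V)]-\E[U\bar V|x^+-U|]-\frac1{4N}-\E[(x^+-U)^2]-2\E[(y-V)^2].
\]
By \eqref{eq:binomial}, the last two expectations equal $1/(6N)$ and $(M+1)/(6M^2)$. Further, $\E[(x^+-U)^2\mid U]=\{(N-6)U\bar U+1\}/N^2$. The Cauchy--Schwarz inequality then gives
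\[
 \bigl(\E[U\bar V|x^+-U|]\bigr)^2\le\tfrac13\E[U^2(x^+-U)^2]=\frac{N+2/3}{60N^2}\le\frac1{60n}.
\]
Finally, $2\E[UL(U,V)]=2\E[U\,\1(U_2<U)\,\bar V_*]=\E[U_*\bar V_*]=\frac13-Q$. Altogether,
\begin{equation}
\label{eq:T1}
 T_1\ge\frac13-Q-\frac1{\sqrt{60n}}-\frac5{6n}.
\end{equation}

\emph{The term $T_2$.} Interchange rows $2$ and $N$, including the unobserved $V_N$. This preserves $x$, changes the sign of $I_N-I_2$, and turns $y$ into $\tilde y=y+(J_N-J_2)/M$. Averaging the two expressions for $T_2$ gives
\[
 T_2=(n-1)\E\Bigl[(I_N-I_2)\int_y^{\tilde y}C(x,t)\,dt\Bigr].
\]
Only the event $\{I_2\ne I_N,\,J_2\ne J_N\}$ contributes. Let $\eta$ be uniform on $[0,1]$ and independent of all rows, and put
\[
 x^\circ=\frac1N\Bigl(1+\sum_{k=3}^{N-1}I_k\Bigr),\qquad
 y^\circ=\frac1M\Bigl(\eta+\sum_{k\in S_2\setminus\{1,2\}}J_k\Bigr).
\]
Given $(U,V)$, this pair is independent of rows $2$ and $N$, and $(I_N-I_2)(J_N-J_2)$ has conditional mean $2\Delta(U,V)$. Thus
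\[
 T_2=\frac{n-1}M\E[(I_N-I_2)(J_N-J_2)\,C(x^\circ,y^\circ)]=\frac{n-1}M\E[2\Delta\,(C+\zeta)],
\]
where $\zeta=\E[C(x^\circ,y^\circ)\mid U,V]-C(U,V)$.

A copula is nondecreasing and $1$-Lipschitz in each argument. Hence $C(x^\circ,y^\circ)-C(U,V)$ differs from $\frac12(x^\circ-U)+\frac12(y^\circ-V)$ by at most $\frac12|x^\circ-U|+\frac12|y^\circ-V|$. The conditional means of $x^\circ-U$ and $y^\circ-V$ are $(1-3U)/N$ and $(\frac12-2V)/M$, both of $L^2$-norm at most $1/n$. By \eqref{eq:binomial}, the second moments of $x^\circ-U$ and $y^\circ-V$ are $(N+3)/(6N^2)$ and $(M+2)/(6M^2)$. For $n\ge500$, it follows that
\[
 \sqrt{\E[\zeta^2]}\le\frac1n+\sqrt{\frac{n+3}{6n^2}}\le\frac1{2\sqrt n}.
\]
Now use $2\Delta\zeta\ge-\Delta^2-\zeta^2$ and $(n-1)/M=b-1/M$. Since
\[
 \E[C^2-U^2V^2]=\E[2\Delta C-\Delta^2]\le2\E[U^2\bar U]=\tfrac16,
\]
we find
\begin{equation}
\label{eq:T2}
 T_2\ge b\E[C^2-U^2V^2]-\frac1{6n}-\frac1{4n}.
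\end{equation}

\emph{The term $T_3$.} Integrating out $I_N$ and applying \eqref{eq:binomial} to $x^-$,
\begin{equation}
\label{eq:T3}
\begin{aligned}
 T_3&=\frac{N-1}N\E\bigl[\{U\bar U+(x^--U)^2\}\,\bar y\bigr]\\
 &\le\E\Bigl[U\bar U\Bigl(\bar V+\frac VM\Bigr)\Bigr]+\frac1{6(N-1)}
 \le\E[U\bar U\bar V]+\frac7{24n}.
\end{aligned}
\end{equation}

Insert \eqref{eq:sigma} and \eqref{eq:T1}--\eqref{eq:T3} into \eqref{eq:three}. By \eqref{eq:Deltastar}, the leading terms add up to
\[
 Q-\E[U\bar U\bar V]+b\,\{\E[C^2-U^2V^2]-\E[\Delta_*]\}=g_1+bg_0 .
\]
The coefficients of $1/n$ in the error terms add up to $\frac43+\frac56+\frac5{12}+\frac7{24}=\frac{23}8<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The sequence $c_n=1/81-\eps_n$ is increasing, and $c_{500}>0.0005$. Let $N$ and $M$ be finite, and put $a=n/N$ and $b=n/M$. Sum the bound of Lemma~\ref{lem:step} over the additional entries of the first column. Then do the same with the columns interchanged. This gives
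\begin{align*}
 n\{\MISE_n(N,M)-\MISE_n(n,M)\}&\ge\bar a\,(g_1+bg_0-\eps_n),\\
 n\{\MISE_n(n,M)-\MISE_n(n,n)\}&\ge\bar b\,(g_2+g_0-\eps_n).
\end{align*}
The right-hand sides add up to $\bar ag_1+\bar bg_2+(1-ab)g_0-(\bar a+\bar b)\eps_n$. By Lemma~\ref{lem:gap}, this is at least $(\bar a+\bar b)c_n$, which proves \eqref{eq:finite}.

In \eqref{eq:ranks}, we have $x_i\to U_i$ in probability as $N\to\infty$, and $y_i\to V_i$ as $M\to\infty$. The cases with known margins follow by bounded convergence. Strict monotonicity follows from Lemma~\ref{lem:step} with $b=1$, since $g_1+g_0=\Gamma_1\ge1/81$.
\end{proof}

The counterexamples are first constructed with singular copulas and then smoothed.

\begin{lemma}
\label{lem:smooth}
For every copula $C$, there are polynomial copulas converging to $C$ uniformly whose first-order partial derivatives converge to those of $C$ almost everywhere.
\end{lemma}

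\begin{proof}
Take $B_m(\vc u)=\E[C(\vc Z)]$, where the variables $mZ_j$ are independent and binomial with parameters $m$ and $u_j$. These Bernstein polynomials converge uniformly to $C$, and they are copulas \citep{SS04,SST17}. On the open cube,
\[
 \frac{\partial B_m}{\partial u_j}(\vc u)=\frac m{u_j\bar u_j}\E[(Z_j-u_j)\{C(\vc Z)-C(\vc u)\}].
\]
At a point where $C$ is differentiable, the linear part of $C(\vc Z)-C(\vc u)$ contributes $\dot C_j(\vc u)$. The remainder contributes $o(1)$, because $C$ is Lipschitz and $\sqrt m(\vc Z-\vc u)$ has bounded fourth moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
We approximate independence by complete dependence, an idea going back to \citet{KS78}. Let $Z_1,\ldots,Z_p$ be uniform on $\{0,\ldots,m-1\}$ and let $\eta$ be uniform on $(0,1)$, all independent. With indices read modulo $p$, put
\[
 W_j=\sum_{l=1}^pZ_{j+l-1}\,m^{-l}+\eta\,m^{-p},\qquad j=1,\ldots,p.
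\]
Each $W_j$ is uniform and determines the whole vector $\vc W$. The copula $C$ of $\vc W$ thus satisfies $\dot C_j\in\{0,1\}$ almost everywhere. Consequently,
\[
 \lambda_j=\int u_j\bar u_j\,\dot C_j-\int C^2=\int(2u_j-1)\,C-\int C^2 .
\]
The leading digits of $W_1,\ldots,W_p$ are independent, so $C$ converges uniformly to the independence copula as $m\to\infty$. Therefore
\begin{equation}
\label{eq:rough}
 \lambda_j\to\kappa_p,\qquad\lambda_{jk}\to0,\qquad\int C(1-C)\to2^{-p}-3^{-p}.
\end{equation}
Take $m$ large and then apply Lemma~\ref{lem:smooth}. By bounded convergence, we find a polynomial copula such that $\int C(1-C)\le2^{-p}$ and $\lambda_j-2\sum_{k\ne j}|\lambda_{jk}|\ge\kappa$ for all $j$.

For every pattern, $a_ja_k\le a_{jk}\le1$, whence $0\le1-a_{jk}\le\bar a_j+\bar a_k$. By \eqref{eq:Lambda},
\[
 \Lambda_{\mathrm{cc}}-\Lambda=\sum_j\bar a_j\lambda_j+\sum_{j\ne k}(1-a_{jk})\lambda_{jk}\ge\kappa\sum_j\bar a_j .
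\]
If all margins are known, then $\Lambda=\int C(1-C)\le2^{-p}$, and the bound on the ratio follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
By Theorem~\ref{thm:identity}, it suffices to show that $\Gamma_{12}\ge\frac14\Lambda(0,0)$. We have $\Gamma_{12}=\frac1{18}+2\mu+3R$ and
\[
 \Lambda(0,0)=\int C(1-C)=\tfrac5{36}+\int(1-2uv)\Delta-R .
\]
Put $w=\frac32\bar u\bar v+\frac12uv-\frac14$, so that $\int w^2=19/144$. Using \eqref{eq:mu} and completing the square,
\[
 \Gamma_{12}-\frac{\Lambda(0,0)}4=\frac1{48}+\frac\mu2+\int\Bigl(w\Delta+\frac{13}4\Delta^2\Bigr)\ge\frac1{90}-\frac{19}{13\cdot144}>0 .
\]
The limits \eqref{eq:rough} are also valid for $p=2$. Along that sequence of copulas, $\Lambda(0,0)\to5/36$ and $\Lambda(1,1)\to5/36+2\kappa_2=3/36$.
\end{proof}

\begin{proof}[Details for Example~\ref{ex:parametric}]
The scores $\psi_k$ are centred and orthonormal. At the true parameter, the maximum likelihood estimator of $F_1(u)$ thus has influence function $\sum_{k=2}^4\Psi_k(u)\psi_k(U)$, where $\Psi_k(u)=\int_0^u\psi_k$. Put
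\[
 \xi_{u,v}=\1(U\le u,V\le v)-\dot C_2(u,v)\,\1(V\le v).
\]
For a polynomial copula, the limit process in \citet[Theorem~2.3]{S15} has at $(u,v)$ the same variance as $\xi_{u,v}-\dot C_1(u,v)\sum_k\Psi_k(u)\psi_k(U)$. The integrated variance of $\xi_{u,v}$ is $\Lambda(0,1)$. Hence $\Lambda_{\mathrm{par}}=\Lambda(0,1)-q_2-q_3-q_4$, where
\[
 q_k=\int\dot C_1(u,v)\Psi_k(u)\bigl\{2\E[\xi_{u,v}\psi_k(U)]-\dot C_1(u,v)\Psi_k(u)\bigr\}.
\]
The quantities $q_k$ and $\Lambda(a,b)$ are defined for every copula, and they converge along the approximations of Lemma~\ref{lem:smooth}. In view of \eqref{eq:tent}, it suffices to prove that $q_2+q_3+q_4>1/48$ for the tent copula.

For that copula, write $s=|2u-1|$. If $s>v$, then $\dot C_1=0$. If $s<v$, then $\dot C_1=1$, $\dot C_2=1/2$, and
\[
 \E[\xi_{u,v}\psi_k(U)]=\Psi_k(u)-\tilde\Psi_k(v),\qquad
 \tilde\Psi_k(v)=\tfrac12\bigl\{\Psi_k(\tfrac{1-v}2)+\Psi_k(\tfrac{1+v}2)\bigr\}.
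\]
Since $\int_{|2u-1|<v}\Psi_k(u)\,du=\int_0^v\tilde\Psi_k$, we get
\[
 q_k=\int_0^1(1-|2u-1|)\,\Psi_k(u)^2\,du-\Bigl(\int_0^1\Psi_k\Bigr)^2 .
\]
The last integral vanishes, as $\psi_k$ is orthogonal to linear functions for $k\ge2$. Up to sign, $\Psi_2,\Psi_3,\Psi_4$ are
\[
 \tfrac{\sqrt5}4(s^3-s),\qquad\tfrac{\sqrt7}{16}(5s^4-6s^2+1),\qquad\tfrac3{16}(7s^5-10s^3+3s).
\]
Using $\int_0^1(1-s)s^l\,ds=1/\{(l+1)(l+2)\}$, we find
\[
 q_2+q_3+q_4=\frac{29}{2688}+\frac{151}{23040}+\frac{281}{78848}>0.0209>\frac1{48}.
\]
This proves the first inequality in \eqref{eq:par}. The second one follows from Theorem~\ref{thm:identity}.
\end{proof}

\end{document}
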